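# The cost of reducing nonconvex low-rank matrix recovery to $l_p$-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many additional linear measurements make Schatten $p$-minimization ($0<p<1$) of a diagonal $n\times n$ matrix agree with $l_p$-minimization of its diagonal. The nuclear norm needs none. We show that with $M\gtrsim n$ optimally chosen measurements, the worst ratio of the two optimal values has order $(n^2/M)^{\theta(p)}$, where $\theta(p)=\min\{\frac1p-1,\frac1{2p}+\frac14\}$. The bounds match up to constants, except for a logarithmic factor at the phase transition $p=2/5$. Exact agreement takes $n(n-1)/2$ measurements, and only triangular patterns attain this number. When the off-diagonal entries share the noise budget of the completely perturbed model, we find the sharp weight that they must carry.

## 1 Introduction

Low-rank matrix recovery seeks a matrix $X$ from an observation $\hat y=\mathcal A(X)+z$, where $\mathcal A$ is linear and $z$ is noise. In the completely perturbed model, only $\hat{\mathcal A}=\mathcal A+\mathcal E$ is available. Huang, Wang, Zhang and Wang [1] analyzed the decoder
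$$\min_Z\|Z\|_p\quad\text{s.t.}\quad\|\hat{\mathcal A}(Z)-\hat y\|_2\le\epsilon,\tag{1.1}$$
where $\|Z\|_p=(\sum_i\sigma_i^p(Z))^{1/p}$ and $0<p<1$. Its vector counterpart, studied in [2] and for $p=1$ in [3], is
$$\min_x\|x\|_p\quad\text{s.t.}\quad\|\hat Ax-\hat y\|_2\le\epsilon.\tag{1.2}$$

Problem (1.2) is presented in [1] as the diagonal case of (1.1), and a similar reduction is stated in [4]. This is correct if the variable $Z$ is required to be diagonal, which amounts to $n(n-1)$ additional equations. For $p=1$ and measurements of the diagonal $\mathrm d(Z)$, these equations can be dropped, because $\|\mathrm d(Z)\|_1\le\|Z\|_*$. For $p<1$ they cannot. Indeed, $\|Z\|_p\ge\|Z\|_*$, and the rank-one matrix with entries $\operatorname{sgn}(x_i)\sqrt{|x_ix_j|}$ gives the elementary identity
$$\min\{\|Z\|_p:\mathrm d(Z)=x\}=\|x\|_1.\tag{1.3}$$
So if $\hat{\mathcal A}(Z)=\hat A\,\mathrm d(Z)$, then (1.1) performs $l_1$-minimization for every $p$. It is natural to ask how many additional equations restore $l_p$-minimization, and which ones.

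We have not found this question in the literature. The transfer principles of [5, 6] derive matrix guarantees from vector guarantees under hypotheses on all pairs of singular bases. The reductions in [7, 8] rely on unitary invariance or simultaneous diagonalization. The Gelfand numbers in [9, 10] also involve an optimal subspace of given codimension, but compare two unitarily invariant quasi-norms on it. The closest quantitative tool is the rank bound of Barvinok [11] and Pataki [12]. It gives a lower bound with exponent $\frac1{2p}-\frac12$, which turns out not to be sharp for any $p$.

This paper makes three contributions. First, we determine the true exponent for every $p$. Second, we classify the smallest systems that give an exact reduction. Third, we find the sharp weight for off-diagonal equations that are subject to the noise tolerance.

Section 2 states the results, Section 3 proves them, Section 4 gives examples, and Section 5 concludes.

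## 2 Notation and main results

Throughout, $0<p<1$, $n\ge2$, and all matrices are real. We write $\|\cdot\|$ for the spectral norm and $\operatorname{off}(Z)=Z-\operatorname{diag}(\mathrm d(Z))$. The positive constants $c_p,C_p$ depend only on $p$ and may change from line to line.

**Definition 2.1.** A *side map* with $M$ measurements is a linear map $\mathcal B:\mathbb R^{n\times n}\to\mathbb R^M$ that vanishes on diagonal matrices. Its *reduction constant* is
$$\Lambda_p(\mathcal B)=\sup\left\{\frac{\|\mathrm d(Z)\|_p}{\|Z\|_p}:\ \mathcal B(Z)=0,\ Z\ne0\right\}.$$
The infimum over all such maps is denoted by $\Lambda_p(n,M)$.

To interpret this constant, consider
$$\min_Z\|Z\|_p\quad\text{s.t.}\quad\|\hat A\,\mathrm d(Z)-\hat y\|_2\le\epsilon,\quad\mathcal B(Z)=0.\tag{2.1}$$
The maps $x\mapsto\operatorname{diag}(x)$ and $Z\mapsto\mathrm d(Z)$ preserve feasibility. Hence the optimal values of (1.2) and (2.1) satisfy
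$$v_{\rm mat}\le v_{\rm vec}\le\Lambda_p(\mathcal B)\,v_{\rm mat}$$
for all feasible data $(\hat A,\hat y,\epsilon)$. Taking $\hat A=I$ and $\epsilon=0$ shows that no smaller constant works. Put
$$\theta(p)=\begin{cases}\frac1p-1,&p\ge\frac25,\\[2pt] \frac1{2p}+\frac14,&p\le\frac25,\end{cases}\qquad\chi=\begin{cases}1,&p\ne\frac25,\\[2pt] \log^3(en^2/M),&p=\frac25.\end{cases}$$

**Theorem 2.1.** *If $3200n\le M\le n^2$, then*
$$\frac{c_p}{\chi}\left(\frac{n^2}{M}\right)^{\theta(p)}\le\Lambda_p(n,M)\le C_p\left(\frac{n^2}{M}\right)^{\theta(p)}.$$
*For $p\ge2/5$ this holds whenever $n\le M\le n^2$.*

The lower bound comes from a statement about arbitrary linear transformations.

**Theorem 2.2.** *Let $n\le M\le n^2$, and let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^M$ be linear. There exist $x\in\{0,\pm1\}^n$ with at least $n/2$ nonzero entries and a matrix $Z$ such that*
$$\mathcal A(Z)=\mathcal A(\operatorname{diag}(x)),\qquad\|Z\|_p\le C_p\,\chi\left(\frac M{n^2}\right)^{\theta(p)}\|x\|_p.$$

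**Remark 2.1.** By [11, 12], a consistent system of $M$ linear equations has a nuclear norm minimizer of rank at most $\sqrt{2M}$. Applied to $\mathcal A(Z)=\mathcal A(I)$, this gives $\|Z\|_p\le(2M)^{(1/p-1)/2}n$, which is the exponent $\frac1{2p}-\frac12$. Theorem 2.2 doubles that exponent for $p\ge2/5$ and raises it by $3/4$ for $p\le2/5$.

**Remark 2.2.** Suppose that noiseless $l_p$-minimization with $\hat A\in\mathbb R^{M\times n}$ recovers all $s$-sparse vectors, and that $M\le s^2$. Extend $\hat A$ from diagonal matrices to a linear map $\hat{\mathcal A}:\mathbb R^{n\times n}\to\mathbb R^M$ in any way. Theorem 2.2, applied to an $s\times s$ principal block, gives an $s$-sparse signal for which the value of (1.1) is smaller than that of (1.2) by a factor of at least $c_p(s^2/M)^{\theta(p)}$, up to the logarithm at $p=2/5$. With the usual budget $M\asymp s\log(en/s)\ll s^2$, therefore, no extension reduces to (1.2).

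**Remark 2.3.** A restriction $M\gtrsim n$ is necessary in Theorem 2.1. Let $M\le n/2$. An extreme point $v$ of $\{v\in[-1,1]^n:\mathcal B(\mathbf 1v^\top)=0\}$ has at least $n-M$ entries $\pm1$, while $\|\mathbf 1v^\top\|_p\le n$. Together with (1.3), this gives
$$2^{-1/p}n^{1/p-1}\le\Lambda_p(n,M)\le n^{1/p-1}.$$
For $p<2/5$, the reduction constant thus drops by a power of $n$ between $M=n/2$ and $M=3200n$.

We next describe exact reduction.

**Theorem 2.3.** *We have $\Lambda_p(\mathcal B)>1$ whenever $\operatorname{rank}\mathcal B<n(n-1)/2$. If $\operatorname{rank}\mathcal B=n(n-1)/2$, then $\Lambda_p(\mathcal B)=1$ if and only if $\ker\mathcal B$ is the space of upper triangular matrices, after one permutation applied to both rows and columns.*

Finally, suppose the off-diagonal entries are measured with weight $\gamma\ge0$ inside the noise constraint. Then (1.1) becomes
$$\min_Z\|Z\|_p\quad\text{s.t.}\quad\|\hat A\,\mathrm d(Z)-\hat y\|_2^2+\gamma^2\|\operatorname{off}(Z)\|_F^2\le\epsilon^2.\tag{2.2}$$
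Let $a_1,\dots,a_n$ be the columns of $\hat A$, and put $\gamma_*=\max_{i\ne j,\,\pm}\|a_i\pm a_j\|_2/\sqrt2$.

**Theorem 2.4.** *If $\gamma\ge\gamma_*$, then (2.2) has a diagonal minimizer whenever it is feasible, so it has the same value as (1.2). Conversely, suppose that $\gamma<\gamma_*$ and that $l_1$-minimization with $\hat A$ uniquely recovers every $2$-sparse vector. Then for some feasible $(\hat y,\epsilon)$, no minimizer of (2.2) is diagonal.*

**Remark 2.4.** The threshold is the same for all $p<1$, although it is zero for $p=1$. For unit columns with mutual coherence $\mu$, it equals $\sqrt{1+\mu}$. In the notation of [1, 3], $\gamma_*\le(1+\epsilon_A^{(2)})\sqrt{1+\delta_2}$. Here $\delta_2$ is the restricted isometry constant of the unperturbed matrix, and $\epsilon_A^{(2)}$ is its relative perturbation on $2$-sparse vectors.

## 3 Proofs of the main results

We need four auxiliary lemmas. The first two collect known facts.

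**Lemma 3.1** ([13, 14]). *For matrices of equal size, $\|Y+Z\|_p^p\le\|Y\|_p^p+\|Z\|_p^p$. The eigenvalues of a square matrix satisfy $\sum_i|\lambda_i(Z)|^p\le\|Z\|_p^p$. In particular, $\|\mathrm d(Z)\|_p\le\|Z\|_p$ for triangular $Z$.*

**Lemma 3.2** ([15]). *Let $G$ be $h\times s$ with independent $\mathcal N(0,1/h)$ entries. Then $\mathbb E\|G\|\le1+\sqrt{s/h}$, and $\mathbb E\sigma_s(G)\ge1-\sqrt{s/h}$ for $s\le h$. If $f$ is $L$-Lipschitz in the Frobenius norm, each tail of $f(G)-\mathbb Ef(G)$ at level $t$ has probability at most $e^{-ht^2/(2L^2)}$. The unit sphere of $\mathbb R^k$ has a $\frac1{10}$-net with at most $21^k$ points.*

The next lemma is the main step. After a small subspace is removed, every matrix can be replaced by one of small Schatten $p$ quasi-norm with exactly the same measurements. Its proof uses a matrix analogue of the coherence-reducing reweighting of Cohen et al. [16], obtained from a determinant extremum in the manner of Lewis [17]. It then iterates Maurey's empirical method [18].

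**Lemma 3.3.** *Let $\mathcal A:\mathbb R^{a\times b}\to\mathbb R^M$ be linear, and let $\ell\ge1$. There is a subspace $U\subset\mathbb R^a$ with $\dim U\le M/\ell$ and the following property. For every $Y$ with columns in $U^\perp$, there is $Z$ such that*
$$\mathcal A(Z)=\mathcal A(Y),\qquad\|Z\|_p\le C_p\,\ell^{1/p-1}\sqrt b\,\|Y\|_F.\tag{3.1}$$

*Proof.* If $\ell\ge b$, take $U=\{0\}$ and $Z=Y$, since $\|Y\|_p\le b^{1/p-1/2}\|Y\|_F$. So assume $\ell<b$.

*Step 1: reweighting.* Write $\mathcal A(Z)_\alpha=\langle A_\alpha,Z\rangle$ and fix $\eta>0$. For symmetric $S$ with $0\prec S\preceq I_a$, put
$$R(S)=\eta I_M+(\langle A_\alpha,SA_\beta\rangle)_{\alpha,\beta},\qquad\Phi(S)=\log\det R(S)-\ell\log\det S.$$
Since $\Phi(S)\ge M\log\eta-\ell\log\det S$, the function $\Phi$ has a minimizer $S$. With $R=R(S)$, define a map $\mathcal C$ and matrices $B_\alpha$, $K$ by
$$\mathcal C(W)=R^{-1/2}\mathcal A(S^{1/2}W)=(\langle B_\alpha,W\rangle)_\alpha,\qquad K=\sum_\alpha B_\alpha B_\alpha^\top.$$
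Then
$$\mathcal C\mathcal C^*=I-\eta R^{-1}\preceq I,\qquad\operatorname{tr}K=\operatorname{tr}\mathcal C\mathcal C^*\le M.\tag{3.2}$$

For symmetric $E$, the derivative of $\Phi(S^{1/2}(I+tE)S^{1/2})$ at $t=0$ is $\operatorname{tr}((K-\ell I)E)$. Every direction $E=-uu^\top$ is admissible for small $t>0$, so
$$K\preceq\ell I.\tag{3.3}$$
Let $U_\eta$ be spanned by the eigenvectors of $S$ with eigenvalue less than $1$, and let $P_\eta$ be the orthogonal projection onto it. The direction $E=P_\eta$ is also admissible. Hence $\ell\dim U_\eta\le\operatorname{tr}(KP_\eta)\le M$.

*Step 2: sampling.* Let $k=\lceil24\ell\rceil$, so that $k\le25\ell\le25b$. Given $W$, put $W'=\frac1k\sum_{i=1}^kWg_ig_i^\top$, where the $g_i\in\mathbb R^b$ are independent standard Gaussian vectors. Then $\mathbb EW'=W$. From $\operatorname{Var}(g^\top Fg)\le2\|F\|_F^2$ and (3.3), we get
$$\mathbb E\|\mathcal C(W-W')\|_2^2\le\frac2k\sum_\alpha\|B_\alpha^\top W\|_F^2=\frac2k\operatorname{tr}(W^\top KW)\le\frac{\|W\|_F^2}{12}.$$
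Moreover,
$$\mathbb E\|W'\|_F^2=\Big(1+\frac{b+1}k\Big)\|W\|_F^2\le\frac{27b}k\|W\|_F^2.$$
By Markov's inequality, some outcome keeps both quantities within three times these bounds. As $\operatorname{rank}W'\le k$, this outcome satisfies
$$\|\mathcal C(W-W')\|_2\le\tfrac12\|W\|_F,\qquad\|W'\|_p\le9k^{1/p-1}\sqrt b\,\|W\|_F.\tag{3.4}$$

*Step 3: iteration.* Suppose $P_\eta Y=0$, so that $S^{1/2}Y=Y$. Starting from $W_0=Y$, choose $W_j'$ as in (3.4) and set
$$\rho_j=\mathcal C(W_j-W_j'),\qquad W_{j+1}=\mathcal C^*\rho_j.$$
By (3.2), we have $\|W_{j+1}\|_F\le\|\rho_j\|_2\le2^{-j-1}\|Y\|_F$ and
$$\mathcal C(W_j)=\mathcal C(W_j')+\mathcal C(W_{j+1})+\eta R^{-1}\rho_j.$$
Put $Z=S^{1/2}\sum_{j\ge0}W_j'$. Summing over $j$, multiplying by $R^{1/2}$ and using $R\succeq\eta I$ gives
$$\|\mathcal A(Y)-\mathcal A(Z)\|_2=\Big\|\eta R^{-1/2}\sum_j\rho_j\Big\|_2\le\sqrt\eta\,\|Y\|_F.$$
Lemma 3.1, (3.4) and $\|S\|\le1$ give the norm bound in (3.1), with a constant independent of $\eta$.

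Finally, let $\eta\to0$ along a sequence for which $P_\eta$ converges. The limit is the orthogonal projection onto a subspace $U$ with $\dim U\le M/\ell$. If $Y$ has columns in $U^\perp$, apply Step 3 to $(I-P_\eta)Y$, which tends to $Y$. The resulting matrices $Z$ are bounded, and any limit point satisfies (3.1). ∎

The last lemma supplies the measurements for $p<2/5$.

**Lemma 3.4.** *Let $w\ge160$, and let $T_1,\dots,T_w$ partition $\{1,\dots,n\}$ into nonempty sets of size at most $\Delta\le w/4$. Let $H\in\mathbb R^{n\times w}$ have their indicator vectors as columns. There is $G\in\mathbb R^{100w\times n}$ with $\|G\|\le2\sqrt\Delta$ such that*
$$\|G\operatorname{diag}(x)H\|_p\ge\tfrac14\,64^{-1/p}\Delta^{1/2-1/p}\|x\|_p\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* Put $h=100w$, and let $G$ have independent $\mathcal N(0,1/h)$ entries. Let $G_j$ consist of the columns indexed by $T_j$. By Lemma 3.2, outside an event of probability at most $(w+1)e^{-40w}$,
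$$\|G\|\le2\sqrt\Delta,\qquad\max_j\|G_j\|\le2.\tag{3.5}$$

For a set $\Omega\subset\{1,\dots,w\}$ of size $s\ge1$ and unit vectors $u_j\in\mathbb R^{T_j}$, let $\Gamma_\Omega(u)$ have columns $G_ju_j$, $j\in\Omega$. For fixed $\Omega$ and $u$, its entries are independent $\mathcal N(0,1/h)$, so $\mathbb E\|\Gamma_\Omega(u)\|_*\ge0.9s$. The nuclear norm is $\sqrt s$-Lipschitz, whence
$$\mathbb P(\|\Gamma_\Omega(u)\|_*<0.7s)\le e^{-2sw}.$$
Take a union bound over all $\Omega$ and all $(u_j)_{j\in\Omega}$ in $\frac1{10}$-nets. The total probability is at most
$$\sum_{s\ge1}(w\,21^\Delta e^{-2w})^s\le\sum_{s\ge1}(we^{-w})^s.$$
We can therefore fix $G$ satisfying (3.5) and all the net inequalities. Replacing a net point by a unit vector within distance $\frac1{10}$ changes one column by at most $0.2$. Thus, for all $\Omega$ and $u$,
$$\|\Gamma_\Omega(u)\|_*\ge s/2,\qquad\|\Gamma_\Omega(u)\|_F\le2\sqrt s.$$
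By Cauchy–Schwarz, the largest $\lceil s/64\rceil-1$ singular values sum to at most $s/4$. Hence $\sigma_{\lceil s/64\rceil}(\Gamma_\Omega(u))\ge1/4$.

Given $x$, write $x_{T_j}=t_ju_j$ with unit vectors $u_j$, and relabel so that $t_1\ge\dots\ge t_w\ge0$. The $j$th column of $G\operatorname{diag}(x)H$ is $t_jG_ju_j$. Keeping the first $s$ columns shows that
$$\sigma_{\lceil s/64\rceil}(G\operatorname{diag}(x)H)\ge t_s/4.$$
Summing the $p$th powers and using Hölder's inequality on each $T_j$, we get
$$64\|G\operatorname{diag}(x)H\|_p^p\ge4^{-p}\sum_jt_j^p\ge4^{-p}\Delta^{p/2-1}\|x\|_p^p.\qquad∎$$

**Proof of Theorem 2.2.** Put $n_j=2^{-j}n$, and let $J\ge0$ be the first index with $n_J\le\sqrt M$. Then $n_J>\sqrt M/2$.

We construct decreasing subspaces $U_j$ and $V_j$ of dimension at most $n_j$, starting from $U_0=V_0=\mathbb R^n$. For $j<J$, restrict $\mathcal A$ to matrices with columns in $U_j$ and rows in $V_j$. Lemma 3.3 with $\ell=2M/n_j$ yields $U_{j+1}\subset U_j$, and its transposed form yields $V_{j+1}\subset V_j$. Let $P_j$ and $Q_j$ be the orthogonal projections onto $U_j$ and $V_j$. They depend only on $\mathcal A$.

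For $x\in\mathbb R^n$, put $Y_j=P_j\operatorname{diag}(x)Q_j$. Then
$$Y_j-Y_{j+1}=(P_j-P_{j+1})Y_j+P_{j+1}Y_j(Q_j-Q_{j+1}).$$
Both terms have Frobenius norm at most $\|Y_j\|_F$. Lemma 3.3 replaces the first, and its transposed form the second, by a matrix with the same measurements and with quasi-norm at most $C_p(M/n_j)^{1/p-1}\sqrt{n_j}\|Y_j\|_F$. The remainder $Y_J$ itself obeys this bound with $j=J$, because $\operatorname{rank}Y_J\le n_J\le M/n_J$. Adding these matrices gives $Z$ with $\mathcal A(Z)=\mathcal A(\operatorname{diag}(x))$ and
$$\|Z\|_p^p\le C_p\sum_{j=0}^J\left(M^{1/p-1}n_j^{3/2-1/p}\|Y_j\|_F\right)^p.\tag{3.6}$$

It remains to choose $x$. Let $q_{ij}=\|P_je_i\|_2\|Q_je_i\|_2$. By Cauchy–Schwarz, $\sum_iq_{ij}\le n_j$. Given positive weights with $\sum_j\omega_j\le1/2$, the set
$$T=\{i:\ q_{ij}\le n_j/(\omega_jn)\text{ for all }0\le j\le J\}$$
has at least $n/2$ elements, since the $j$th condition excludes at most $\omega_jn$ indices. Give $x$ independent random signs on $T$ and zeros elsewhere. Then
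$$\mathbb E\|Y_j\|_F^2=\sum_{i\in T}q_{ij}^2\le\frac{n_j^2}{\omega_jn}.$$
By (3.6) and Jensen's inequality, some choice of signs satisfies
$$\|Z\|_p^p\le C_p\sum_{j=0}^J\omega_j^{-p/2}b_j^p,\qquad b_j=M^{1/p-1}n^{-1/2}n_j^{5/2-1/p}.$$
The sequence $b_j$ is geometric, with end values
$$b_0=n^{1/p}(M/n^2)^{\frac1p-1},\qquad b_J\le C_p\,n^{1/p}(M/n^2)^{\frac1{2p}+\frac14}.$$

- If $p>2/5$, it decreases. The weights $\omega_j=\frac14(j+1)^{-2}$ give $\|Z\|_p\le C_pb_0$.
- If $p<2/5$, it increases. The weights $\omega_j=\frac14(J-j+1)^{-2}$ give $\|Z\|_p\le C_pb_J$.
- If $p=2/5$, it is constant. The weights $\omega_j=1/(2J+2)$ give $\|Z\|_p\le C_p(J+1)^3b_0\le C_p\chi b_0$.

Since $\|x\|_p\ge(n/2)^{1/p}$, the theorem follows. ∎

**Proof of Theorem 2.1.** For any side map $\mathcal B$, the map $Z\mapsto(\mathrm d(Z),\mathcal B(Z))$ has rank at most $\min\{2M,n^2\}$. Theorem 2.2 gives $Z\in\ker\mathcal B$ with $\mathrm d(Z)=x\ne0$ and $\|Z\|_p\le C_p\chi(M/n^2)^{\theta(p)}\|x\|_p$. This is the lower bound.

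For the upper bound when $p\ge2/5$, put $b=\lfloor M/n\rfloor+1$. Split the indices into $N=\lceil n/b\rceil\le2n^2/M$ intervals $T_j$ of length at most $b$. Let $\mathcal B$ record the strictly lower triangular entries of the diagonal blocks $Z_{T_jT_j}$. There are at most $n(b-1)/2\le M$ such entries. If $Z\in\ker\mathcal B$ has singular value decomposition $\sum_i\sigma_iu_iv_i^\top$, then Lemma 3.1 yields
$$\|\mathrm d(Z)\|_p^p\le\sum_j\|Z_{T_jT_j}\|_p^p\le\sum_i\sigma_i^p\sum_j\big(\|(u_i)_{T_j}\|_2\|(v_i)_{T_j}\|_2\big)^p\le N^{1-p}\|Z\|_p^p.$$
The last step holds because, for each $i$, the $N$ products in parentheses sum to at most $1$. Hence $\Lambda_p(\mathcal B)\le(2n^2/M)^{1/p-1}$.

When $p<2/5$, put $w=\lfloor\sqrt M/10\rfloor$ and $\Delta=\lceil n/w\rceil$. From $3200n\le M\le n^2$, we get $n\ge w\ge\sqrt M/20\ge160$ and $w^2\ge8n$. Consequently,
$$\Delta\le2n/w\le\min\{w/4,\ 40n/\sqrt M\}.$$
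Take $G$ and $H$ from Lemma 3.4, and define
$$\mathcal B(Z)=G\operatorname{off}(Z)H.$$
This side map has $100w^2\le M$ measurements. If $\mathcal B(Z)=0$, then $G\operatorname{diag}(\mathrm d(Z))H=GZH$. Since $\|H\|\le\sqrt\Delta$, we also have $\|GZH\|_p\le2\Delta\|Z\|_p$. Lemma 3.4 now gives
$$\Lambda_p(\mathcal B)\le8\cdot64^{1/p}\Delta^{1/p+1/2}\le C_p(n^2/M)^{\frac1{2p}+\frac14}.\qquad∎$$

**Proof of Theorem 2.3.** A triangular kernel gives $\Lambda_p(\mathcal B)=1$ by Lemma 3.1. Conversely, suppose $\Lambda_p(\mathcal B)=1$. Let $W\in\ker\mathcal B$ have zero diagonal, and let $D$ be an invertible diagonal matrix of order $n-1$. For small $t$, write
$$W=\begin{pmatrix}W_0&b\\c^\top&0\end{pmatrix},\qquad Z_t=\begin{pmatrix}D+tW_0&tb\\tc^\top&\beta_t\end{pmatrix},\qquad\beta_t=t^2c^\top(D+tW_0)^{-1}b.$$
Then $Z_t\in\ker\mathcal B$ has rank $n-1$. Hence $\|Z_t\|_p^p=\operatorname{tr}\varphi(Z_t^\top Z_t)$, where $\varphi$ vanishes near $0$ and equals $\lambda^{p/2}$ near the spectrum of $D^2$. This expression is analytic in $t$. Its derivative at $0$ vanishes, because $Z_0$ is diagonal and $W$ has zero diagonal. Therefore
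$$\|D\|_p^p+|\beta_t|^p=\|\mathrm d(Z_t)\|_p^p\le\|Z_t\|_p^p=\|D\|_p^p+O(t^2).$$
As $p<1$, this forces $c^\top D^{-1}b=0$. Varying $D$ and the distinguished index gives $W_{ij}W_{ji}=0$ for all $i\ne j$.

If a product of two linear forms vanishes on a subspace, then one of the forms does. So for each pair $i\ne j$, one of the entries $(i,j)$, $(j,i)$ vanishes on all of $\ker\mathcal B$. This proves $\operatorname{rank}\mathcal B\ge n(n-1)/2$.

In the case of equality, $\ker\mathcal B$ consists of all matrices supported on the diagonal and the arcs of a tournament. If the tournament has a directed triangle, then after relabeling and padding with zeros the kernel contains
$$Z=\begin{pmatrix}1&t&0\\0&t^2&t^2\\t&0&-t^2\end{pmatrix},\qquad t>0.$$
The Schur complement of its first entry has rank one and singular value $2t^2$. Thus $\sigma_1=1+O(t^2)$, $\sigma_2=2t^2(1+O(t))$ and $\sigma_3=0$. For small $t$,
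$$\|Z\|_p^p=1+2^pt^{2p}+o(t^{2p})<1+2t^{2p}=\|\mathrm d(Z)\|_p^p,$$
a contradiction. A tournament without directed triangles is transitive, so the kernel is triangular after a permutation. ∎

**Proof of Theorem 2.4.** We use two-sided plane rotations, as in Kogbetliantz's method [19]. Let $\gamma\ge\gamma_*$, and put
$$g(x)=\|\hat Ax-\hat y\|_2^2-\gamma^2\|x\|_2^2.$$
This function is concave along every direction $e_i\pm e_j$ with $i\ne j$. The constraint in (2.2) reads $g(\mathrm d(Z))+\gamma^2\|Z\|_F^2\le\epsilon^2$.

Let $Z$ be a minimizer. Among the matrices with the same singular values, choose $W$ minimizing $g(\mathrm d(W))$ and, subject to that, maximizing $\|\mathrm d(W)\|_2$. Then $W$ is also a minimizer. Each $2\times2$ principal block of $W$ has the form
$$\rho\begin{pmatrix}\cos\alpha&-\sin\alpha\\\sin\alpha&\cos\alpha\end{pmatrix}+\rho'\begin{pmatrix}\cos\beta&\sin\beta\\\sin\beta&-\cos\beta\end{pmatrix}.$$
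Left and right rotations in this coordinate plane, through angles $\phi$ and $\psi$, replace $(\alpha,\beta)$ by $(\alpha+\phi+\psi,\ \beta+\phi-\psi)$. They leave the other diagonal entries unchanged. So $(\cos\alpha,\cos\beta)$ can be moved anywhere in $[-1,1]^2$.

On this square $g$ is separately concave, and hence is minimized at a corner. At a corner the block is diagonal, with unchanged Frobenius norm. If the original block were not diagonal, this move would increase $\|\mathrm d(W)\|_2$ without increasing $g$. Hence $W$ is diagonal.

Now let $\gamma<\gamma_*$. After relabeling and changing signs, we may assume $\gamma^2<\|a_1-a_2\|_2^2/2$. Since $e_1+e_2$ is a unique $l_1$-minimizer, the dual certificate theorem [20, Theorem 4.30] gives a vector $\nu$ with
$$\langle a_1,\nu\rangle=\langle a_2,\nu\rangle=1,\qquad|\langle a_k,\nu\rangle|<1\quad(k>2).$$
For $\tau>0$, set
$$\bar a=\tfrac12(a_1+a_2),\qquad\hat y=\bar a+\tau\nu,\qquad\epsilon^2=\tau^2\|\nu\|_2^2+\gamma^2/2.$$
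The matrix $\frac12(e_1+e_2)(e_1+e_2)^\top$ is feasible and has quasi-norm $1$. A diagonal matrix $\operatorname{diag}(x)$ is feasible exactly when
$$\|\hat Ax-\bar a\|_2^2+2\tau(1-\langle\hat Ax,\nu\rangle)\le\gamma^2/2.\tag{3.7}$$
On the compact set $\|x\|_p\le1$, we have $\langle\hat Ax,\nu\rangle\le1$, with equality only at $e_1$ and $e_2$. If (3.7) had solutions in this set for arbitrarily large $\tau$, they would accumulate at $e_1$ or $e_2$. That would give $\|a_1-a_2\|_2^2/4\le\gamma^2/2$, a contradiction. So for large $\tau$, every feasible diagonal matrix has quasi-norm greater than $1$. ∎

## 4 Numerical examples

The values in this section are computed exactly, without simulation. The table compares the exponent of Theorem 2.1 with the one from the rank bound.

| $p$ | $0.1$ | $0.25$ | $0.4$ | $0.5$ | $0.8$ |
|---|---|---|---|---|---|
| Rank bound (Remark 2.1) | $4.5$ | $1.5$ | $0.75$ | $0.5$ | $0.125$ |
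| True exponent $\theta(p)$ | $5.25$ | $2.25$ | $1.5$ | $1$ | $0.25$ |

To see the effect on recovery, take $p=1/2$, $\epsilon=0$ and
$$\hat A=\begin{pmatrix}1&0&1/3\\0&1&1/3\end{pmatrix},\qquad\hat y=(1,1)^\top.$$
Problem (1.2) returns the sparsest solution $(0,0,3)^\top$, with value $3$. Without side measurements, (2.1) has value $2$, and its minimizers have diagonal $(1,1,0)^\top$. Setting the three lower triangular entries to zero restores the value $3$.

For Theorem 2.4, take $p=1/2$, $\hat A=I_2$, $\hat y=(1,1)^\top$ and $\epsilon=1$. Then $\gamma_*=1$, and (1.2) has value $1$. For every $\gamma<1$, the matrix with all entries $1/(2+\sqrt{2-2\gamma^2})$ is feasible for (2.2) and has quasi-norm less than $1$.

## 5 Conclusion

In this paper, we determined what it costs to realize $l_p$-minimization as the diagonal case of Schatten $p$-minimization. Exact reduction needs $n(n-1)/2$ side measurements, and a budget $M\gtrsim n$ leaves a gap of order $(n^2/M)^{\theta(p)}$. Triangular blocks attain this order for $p>2/5$, and a two-sided sketch attains it for $p<2/5$. Two points remain open: the exact power of the logarithm at $p=2/5$, and the location of the drop between $M=n/2$ and $M=3200n$ when $p<2/5$.
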